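# Minimax Estimation and Hypothesis Tests for Mean Curves under Arbitrary Unbalanced Designs and a Known Covariance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Longitudinal studies often observe some subjects, or some time intervals, much more densely than others. In this paper, we determine for every fixed design the smallest $L^2$ difference between two mean curves, and the smallest distance of a mean curve from a subspace, that can be detected. The subjects are independent, the mean lies in a known ball of a reproducing kernel Hilbert space (RKHS), and the error covariances have known upper bounds. The squared minimax separation equals the value of a convex program, up to constants that depend only on the error probability, and a quadratic test attains it. Explicit rates are obtained for Sobolev means, both for boundedly many visits at arbitrary times and for arbitrary numbers of visits at uniform random times. In the latter setting, suppose that the mean and the random curves have smoothness $\alpha>1/2$ and that $n$ subjects are each seen once. One more subject, observed densely enough, improves the squared separation from $n^{-4\alpha/(4\alpha+1)}$ to $n^{-(4\alpha+1)/(4\alpha+2)}$, although the estimation rate does not change.

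**Keywords:** functional data; hypothesis testing; mean curve estimation; minimax separation; reproducing kernel Hilbert space; unbalanced design

**MSC:** 62G10; 62G08; 62C20

## 1. Introduction

Estimating a mean curve and comparing the mean curves of two populations are basic tasks in biomedical studies with repeated measurements; see [1,2] for the standard methods. Their optimality theory has been developed for particular sampling schemes. Ref. [3] found the minimax estimation rates for a common grid and for independent random times, with unequal numbers of visits summarized by their harmonic mean. Ref. [4] analyzed weighted local linear smoothers from sparse to dense sampling. Ref. [5] obtained optimal rates by spectral regularization. Ref. [6] studied estimation and goodness-of-fit testing for sparse data with random times.

Real designs often fit none of these schemes. Visits thin out as a study goes on, the groups being compared follow different schedules, and a few subjects may be monitored almost continuously. Motivated by growth data with thinning visits, Xiong, Yuan, Fang, Wu and Tan [7] proposed an RKHS estimator, a test of equality of two mean curves, and a test that a mean curve belongs to a subspace. Their limit theorems assume that the largest gap between a subject's visits tends to zero. This leaves open how much a given unbalanced design can detect, and which test achieves it.

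In this paper, we answer that question for means in a known RKHS ball and independent subjects whose error covariances have known upper bounds. The main result, Theorem 2, gives matching upper and lower bounds for both testing problems of [7]. It holds for every sample size, every kernel and every set of observation times. The errors need only have two moments, and their laws may differ between subjects.

We then find the rates explicitly for Sobolev means in two settings. With boundedly many visits at arbitrary times, they are determined by local polynomial fits on equal cells. With arbitrary numbers of visits at uniform random times, estimation is governed by a sum over subjects, and testing by a sum over pairs of distinct subjects. As a result, a single densely observed subject can change the exponent of the testing rate while leaving that of the estimation rate unchanged.

Several earlier ideas are used. Minimax detection over ellipsoids is treated in [8,9], with heterogeneous variances in [10] and with a composite null hypothesis in [11]. These works rely on a basis that diagonalizes the problem. For a general design no such basis exists, and here the covariances are unknown as well. For estimation, convex programs are known to give the minimax risk up to logarithmic [12] or constant [13] factors. Our Theorem 1 is a variant of those results, included for comparison. Ref. [14] constructs quadratic tests by convex programming, and Ref. [15] removes within-subject products to deal with unknown covariances. To our knowledge, a matching lower bound for testing that covers every design, with unknown covariances and a nuisance mean, has not been given before.

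Section 2 describes the model and the estimator, and Section 3 gives the tests. Section 4 contains the explicit rates and examples. Section 5 discusses limitations, and all proofs are in Appendix A.

## 2. Mean Curve Estimation via RKHS

Let $\mathbb H$ be a separable RKHS on $[0,1]$ that embeds continuously in $L^2$. Subject $i$ is observed at fixed times $t_{i1},\dots,t_{im_i}$. With $A_ig=(g(t_{i1}),\dots,g(t_{im_i}))'$, the observation vectors are

$$Y_i=A_i\mu+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The model consists of all laws satisfying the following two conditions.

(C1). $\|\mu\|_{\mathbb H}\le1$.

(C2). The $\epsilon_i$ are independent, $E\epsilon_i=0$, and $\operatorname{Cov}(\epsilon_i)\preceq V_i$, where the positive definite matrices $V_i$ are known.

For example, $\epsilon_i$ may come from a random curve whose covariance is dominated by a kernel $\Gamma$, plus independent measurement errors of variance at most $\sigma^2$. Then $V_i=(\Gamma(t_{ij},t_{il}))_{j,l}+\sigma^2I$. Theorems 1 and 2 use only that the $A_i$ are bounded linear maps on a Hilbert space.

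We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Put $N=\sum_im_i$ and standardize the data:

$$Z=(V_i^{-1/2}Y_i)_{i\le n}\in\mathbb R^N,\qquad Fg=(V_i^{-1/2}A_ig)_{i\le n},\qquad \varepsilon=Z-F\mu .$$

Let $D:\mathbb H\to L^2$ be a bounded linear map. The target is $D\mu$, and the choice $Dg=g$ gives the mean curve itself. A pair consisting of a number $\lambda\ge0$ and a symmetric $N\times N$ matrix $M$ is called *feasible* if

$$\|Dg\|^2\le\lambda\|g\|_{\mathbb H}^2+(Fg)'M(Fg)\qquad\text{for all }g\in\mathbb H. \tag{2}$$

The feasible pairs form a nonempty convex set. Define

$$R^*=\inf\{\lambda+\operatorname{tr}M:\ (\lambda,M)\text{ feasible},\ M\succeq0\}.$$

Let $R$ be the minimax risk for estimating $D\mu$ under squared $L^2$ loss.

**Theorem 1.** *Under (C1) and (C2), for every design,*

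$$R^*/220\le R\le R^*.$$

*If $(\lambda,M)$ is feasible with $\lambda>0$ and $M\succeq0$, then*

$$\hat\mu=\arg\min_{g\in\mathbb H}\{(Z-Fg)'M(Z-Fg)+\lambda\|g\|_{\mathbb H}^2\} \tag{3}$$

*satisfies $E\|D\hat\mu-D\mu\|^2\le\lambda+\operatorname{tr}M$.*

Thus a smoothing spline is optimal up to a constant for every design, provided that its weight matrix is chosen together with its smoothing parameter.

## 3. Hypothesis Tests for Mean Curves

Within the model (C1)–(C2), consider

$$H_0:D\mu=0\qquad\text{versus}\qquad H_1(\rho):\|D\mu\|\ge\rho .$$

Fix $\eta\in(0,1)$. The *minimax separation* $\rho_\eta$ is the infimum of those $\rho$ for which some test has worst-case type I error plus worst-case type II error at most $\eta$. A supremum over an empty alternative is taken to be zero.

Let $P_0$ be the orthogonal projection of $\mathbb H$ onto $\ker D$, and put $G=FP_0$. Divide a symmetric matrix $M$ into blocks $M_{ik}$ according to the subjects, and let $M_{\rm off}$ be $M$ with its diagonal blocks set to zero. Define the norm

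$$[\![M]\!]=\|M_{\rm off}\|_2+\sum_{i=1}^n\|M_{ii}\|_1+\|MG\|_\infty+\|G^*MG\|_\infty \tag{4}$$

and the quantity

$$\tau^*=\inf\{\lambda+[\![M]\!]:\ (\lambda,M)\text{ feasible}\}. \tag{5}$$

This is a convex program in finitely many variables, and it does not involve the responses. Unlike in Section 2, $M$ may be indefinite. For a feasible pair with $\tau=\lambda+[\![M]\!]>0$, we use the statistic

$$T=Z'MZ+\tau^{-1}|MZ|^2. \tag{6}$$

**Theorem 2.** *Under (C1) and (C2), for every design, every $D$ and every $\eta\in(0,1)$,*

$$\frac{(1-\eta)^4}{256}\,\tau^*\ \le\ \rho_\eta^2\ \le\ \frac{43}{\eta}\,\tau^*.$$

*The test that rejects when $T>14\tau/\eta$ has type I error at most $\eta/2$. Its type II error is at most $\eta/2$ whenever $\|D\mu\|^2\ge43\tau/\eta$. The lower bound remains valid if the errors are restricted to be Gaussian.*

The first term of (4) measures the fluctuation of products between different subjects. The second is the bias that unknown covariances cause in within-subject products. The last two are the fluctuation and the bias caused by a mean that is nonzero under $H_0$. The lower bound shows that no test, quadratic or not, can improve on the best balance of these four costs and $\lambda$ by more than a constant.

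The second term of (6) is needed because $M$ may be indefinite. It detects those alternatives under which $Z'MZ$ has a large variance.

### 3.1. Testing the Equality of Two Mean Curves

Replace $\mathbb H$ by $\mathbb H\oplus\mathbb H$, and let $A_i$ evaluate the mean of the group containing subject $i$. Take

$$D(\mu_1,\mu_2)=\mu_1-\mu_2. \tag{7}$$

Theorem 2 then applies to groups with unrelated sizes, schedules and covariances. The common mean is a nuisance parameter.

### 3.2. Testing Whether the Mean Curve Lies in a Subspace

Let $P_{\mathcal S}$ be the $L^2$ projection onto a closed subspace $\mathcal S$, and take

$$D\mu=\mu-P_{\mathcal S}\mu. \tag{8}$$

Cubic polynomials give the hypothesis considered in [7], and $\mathcal S=\{0\}$ gives the one-sample problem.

## 4. Explicit Rates for Unbalanced Designs

Below, $\lesssim$ and $\asymp$ denote inequality and equivalence up to constants. The constants may depend on $\eta$ and on the fixed model parameters, but not on $n$ or on the particular design.

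### 4.1. Few Visits at Arbitrary Times

Let $r\ge1$ be an integer, and let $\mathbb H$ be the Sobolev space with

$$\|g\|_{\mathbb H}^2=\sum_{k<r}g^{(k)}(0)^2+\int_0^1(g^{(r)})^2.$$

The case $r=2$ is the space used in [7]. We add one condition, with fixed constants $\bar m$ and $c_0$.

(C3). $m_i\le\bar m$ and $c_0^{-1}I\preceq V_i\preceq c_0I$ for all $i$.

Partition $[0,1]$ into $J$ equal cells $I_1,\dots,I_J$, and put

$$v_c(J)=\sup_{p}\frac{\int_{I_c}p^2}{\sum_{(i,j):\,t_{ij}\in I_c}p(t_{ij})^2}\in(0,\infty].$$

The supremum is over nonzero polynomials of degree less than $r$. For two groups, $v_c(J)$ is the sum of the values computed from each group. For $s=1,2$, define

$$J_s=\min\Big\{J\ge1:\ \Big(\sum_{c\le J}v_c(J)^s\Big)^{1/s}\ge J^{-2r}\Big\}.$$

**Theorem 3.** *Assume (C1)–(C3). Let $D$ be given by (7), or by (8) with $\mathcal S$ the polynomials of degree less than a fixed $q\ge0$. Then, for arbitrary observation times,*

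$$R\asymp J_1^{-2r},\qquad \rho_\eta^2\asymp J_2^{-2r}.$$

In the proof, $Z'MZ$ is proportional to the squared $L^2$ norm of a piecewise polynomial estimate of $D\mu$, minus a residual-based estimate of its total variance.

**Example 1.** Suppose that the visits thin out toward the end of the study, with pooled times $1-(l/N)^{1/(1+\gamma)}$, $l\le N$, for a fixed $\gamma\ge0$. These are quantiles of a density proportional to $(1-t)^\gamma$. For the one-group problems in Theorem 3, the rates are given in Table 1. When $\gamma>1$, testing is no easier than estimation. Estimation under vanishing design densities was studied earlier in [16].

**Table 1.** Minimax rates when the visits thin out.

| $\gamma$ | $R$ | $\rho_\eta^2$ |
|---|---|---|
| $0\le\gamma<1/2$ | $N^{-2r/(2r+1)}$ | $N^{-4r/(4r+1)}$ |
| $\gamma=1/2$ | $N^{-2r/(2r+1)}$ | $(\sqrt{\log N}/N)^{4r/(4r+1)}$ |
| $1/2<\gamma<1$ | $N^{-2r/(2r+1)}$ | $N^{-2r/(2r+\gamma)}$ |
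| $\gamma=1$ | $(\log N/N)^{2r/(2r+1)}$ | $N^{-2r/(2r+1)}$ |
| $\gamma>1$ | $N^{-2r/(2r+\gamma)}$ | $N^{-2r/(2r+\gamma)}$ |

### 4.2. Arbitrary Numbers of Visits at Random Times

Let $(\phi_j)_{j\ge1}$ be the trigonometric basis of $L^2[0,1]$. For $g=\sum_jg_j\phi_j$, put $\|g\|_{\mathbb H}^2=\sum_jj^{2\alpha}g_j^2$, where $\alpha>1/2$. We now observe

$$Y_{il}=X_i(t_{il})+e_{il},\qquad l\le m_i. \tag{9}$$

The times are uniform on $[0,1]$, the $e_{il}$ are standard normal, and the $X_i$ are copies of a measurable process with mean $\mu$. All of these are independent. Risks and error probabilities are averaged over the times. We replace (C2) by the following condition, for a fixed $0<\beta\le\alpha$.

(C4). The covariance kernel $C$ of $X_i$ satisfies $C\preceq\sum_jj^{-2\beta-1}\phi_j\otimes\phi_j$.

Define

$$q_{ij}=\min(m_i,j^{2\beta+1}),\qquad a_j=\sum_iq_{ij},\qquad b_j=\sum_{i\ne k}q_{ij}q_{kj}.$$

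**Theorem 4.** *In model (9), under (C1) and (C4), for all $n\ge2$ and all positive integers $m_1,\dots,m_n$, estimation of $\mu$ and testing of $\mu=0$ have rates*

$$R\asymp\inf_{J\ge1}\Big\{J^{-2\alpha}+\sum_{j\le J}a_j^{-1}\Big\},\qquad 
\rho_\eta^2\asymp\inf_{J\ge1}\Big\{J^{-2\alpha}+\Big(\sum_{j\le J}b_j^{-1}\Big)^{1/2}\Big\}.$$

*The second rate also holds for testing equality of the means of two independent groups that have the same list $m_1,\dots,m_n$.*

When all $m_i=m$, the first rate is $n^{-1}+(nm)^{-2\alpha/(2\alpha+1)}$, as in [3], and the second is $n^{-1}+(nm)^{-4\alpha/(4\alpha+1)}$. Unequal numbers of visits lead to different behavior.

**Example 2.** Let $\beta=\alpha$. Suppose that $n\ge2$ subjects are seen once, and that one additional subject is seen $m\ge n$ times. Then $a_j=n+\min(m,j^{2\alpha+1})$ and $b_j\asymp na_j$. Hence

$$\sum_{j\le J}b_j^{-1}\asymp\frac{\min(J,n^{1/(2\alpha+1)})}{n^2}+\frac J{nm},$$

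and Theorem 4 gives

$$R\asymp n^{-\frac{2\alpha}{2\alpha+1}},\qquad 
\rho_\eta^2\asymp\omega_{n,m}:=n^{-\frac{4\alpha+1}{4\alpha+2}}+(nm)^{-\frac{2\alpha}{4\alpha+1}}. \tag{10}$$

Without the additional subject, $R$ has the same order, while $\rho_\eta^2\asymp n^{-4\alpha/(4\alpha+1)}$ is the classical detection rate [8]. For $\alpha=2$, one subject with $m\ge n^{41/40}$ improves it from $n^{-8/9}$ to $n^{-9/10}$.

A single curve cannot distinguish the mean from its own random deviation. Its high-frequency part does, however, suggest a direction in which the other subjects can be tested.

This effect does not depend on the covariance bound (C4). It also occurs for Gaussian curves under a bound on the expected Sobolev norm, which is the type of assumption used in [3].

**Theorem 5.** *Consider model (9) with the design of Example 2. Replace (C1) and (C4) by the assumption that $X_i$ is Gaussian with $E\|X_i\|_{\mathbb H}^2\le1$. Then the minimax separation for testing $\mu=0$ satisfies $\rho_\eta^2\asymp\omega_{n,m}$.*

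## 5. Concluding Remarks

Under (C1) and (C2), estimation and testing are both governed by inequality (2), with different costs assigned to $M$. Because $R^*$ and $\tau^*$ do not involve the responses, they can be used to compare visit schedules before a study begins.

The procedures require a known smoothness ball, and Theorems 1–4 also require a known covariance bound. We have not studied adaptation to these quantities. The critical value in Theorem 2 is conservative, since it covers all error laws with two moments. Finally, a bound on $E\|X_i\|_{\mathbb H}^2$ alone gives a covariance class with no largest element. Theorem 5 settles one family of designs for the Gaussian version of that class, and we have not determined its testing rate for general designs.

## Appendix A

**Lemma A1.** *(i) Let $\zeta$ be a Gaussian vector in a Hilbert space, with any mean and a finite-rank covariance of trace $s>0$. Then $P(\|\zeta\|^2\le us)\le\sqrt{eu}$ for $u>0$.*

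*(ii) Let $\Sigma_0\succ0$, $\Sigma_1\succeq0$ and $\delta=\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_2$. The total variation distance between $N(0,\Sigma_0)$ and $N(0,\Sigma_1)$ is at most $\delta/2$ if $\delta\le1/2$, and is always at most $2\delta$.*

**Proof.** (i) If the covariance has eigenvalues $s_j$, then

$$Ee^{-t\|\zeta\|^2}\le\prod_j(1+2ts_j)^{-1/2}\le(1+2ts)^{-1/2}.$$

Apply Markov's inequality with $t=1/(2us)$.

(ii) Let $x_j$ be the eigenvalues of the matrix defining $\delta$. For $\delta\le1/2$, the Kullback–Leibler divergence is $\frac12\sum_j\{x_j-\log(1+x_j)\}\le\delta^2/2$, and Pinsker's inequality applies. For $\delta>1/2$, the bound $2\delta$ exceeds one. □

**Lemma A2.** *Let $\mathcal M$ be a closed convex cone of symmetric $N\times N$ matrices, and let $\psi$ be a norm on symmetric matrices. Suppose that*

$$0<s<\inf\{\lambda+\psi(M):(\lambda,M)\text{ feasible},\ M\in\mathcal M\}.$$

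*Then there is a finite-rank operator $\Pi\succeq0$ on $\mathbb H$ such that*

$$\operatorname{tr}(D\Pi D^*)=s,\qquad\operatorname{tr}\Pi\le1,\qquad\operatorname{tr}(MF\Pi F^*)\le\psi(M)\quad(M\in\mathcal M).$$

**Proof.** The set $\mathcal K=\{(\lambda,M):\lambda\ge0,\ M\in\mathcal M,\ \lambda+\psi(M)\le s\}$ is compact and convex, and each of its points violates (2) for some $g$. The pairs that violate (2) for a given $g$ form an open set. Hence finitely many functions $g_1,\dots,g_k$ suffice for all of $\mathcal K$.

By the minimax theorem, some convex combination $\Pi$ of the operators $g_l\otimes g_l$ satisfies

$$\operatorname{tr}(D\Pi D^*)>\lambda\operatorname{tr}\Pi+\operatorname{tr}(MF\Pi F^*)\qquad\text{for all }(\lambda,M)\in\mathcal K.$$

The left side is positive because $(0,0)\in\mathcal K$. Rescale $\Pi$ so that it equals $s$. The choices $(s,0)$ and $(0,sM/\psi(M))$ give the other two claims. □

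**Proof of Theorem 1.** Let $O(g)$ be the objective in (3). It is a nonnegative quadratic function minimized at $\hat\mu$, so

$$O(\mu)\ge O(\mu)-O(\hat\mu)=\lambda\|\mu-\hat\mu\|_{\mathbb H}^2+|M^{1/2}F(\mu-\hat\mu)|^2\ge\|D(\mu-\hat\mu)\|^2.$$

Since $EO(\mu)\le\operatorname{tr}M+\lambda$, the upper bound follows.

For the lower bound, let $0<s<R^*$. Apply Lemma A2 to the positive semidefinite cone and the trace norm. The resulting $\Pi$ satisfies $F\Pi F^*\preceq I$.

Take the prior $\mu\sim N(0,\Pi/4)$ and errors $\varepsilon\sim N(0,I)$. The posterior covariance is

$$\Pi^{1/2}(4I+\Pi^{1/2}F^*F\Pi^{1/2})^{-1}\Pi^{1/2}\succeq\Pi/5.$$

By Lemma A1(i) with $u=1/11$, any estimator has loss greater than $s/55$ with probability at least $1/2$. Also, $P(\|\mu\|_{\mathbb H}>1)\le1/4$. Thus, with probability at least $1/4$, condition (C1) holds and the loss exceeds $s/55$. Hence $R\ge s/220$. □

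**Proof of Theorem 2.** (i) *Upper bound.* Put $f=F\mu$, $x=|Mf|$ and $C_i=\operatorname{Cov}(\varepsilon_i)\preceq I$. By independence,

$$E(\varepsilon'M_{\rm off}\varepsilon)^2=2\sum_{i\ne k}\operatorname{tr}(M_{ik}C_kM_{ki}C_i)\le2\|M_{\rm off}\|_2^2.$$

Moreover, $E|\varepsilon_i'M_{ii}\varepsilon_i|\le\|M_{ii}\|_1$ and $\|M\|_2\le[\![M]\!]\le\tau$. Therefore

$$E|\varepsilon'M\varepsilon|\le\sqrt2\,\tau,\qquad E|M\varepsilon|^2\le\tau^2,\qquad E(f'M\varepsilon)^2\le x^2. \tag{A1}$$

Under $H_0$ we have $f=G\mu$, so $x\le\tau$ and $|f'Mf|\le\tau$. Then $E|T|\le(1+2+\sqrt2+2)\tau\le7\tau$, and Markov's inequality gives the type I bound.

For the type II bound, put $K=7/\eta$. By (A1), with probability at least $1-(2+\sqrt2)/K\ge1-\eta/2$,

$$|\varepsilon'M\varepsilon|\le K\tau,\qquad|M\varepsilon|^2\le K\tau^2,\qquad|f'M\varepsilon|\le\sqrt K\,x.$$

On this event $|MZ|^2\ge x^2/2-K\tau^2$. Feasibility gives $f'Mf\ge\|D\mu\|^2-\tau$. Hence

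$$T\ge\|D\mu\|^2-(1+2K)\tau-2\sqrt K\,x+\frac{x^2}{2\tau}\ge\|D\mu\|^2-(1+4K)\tau .$$

This exceeds the critical value $2K\tau$ when $\|D\mu\|^2\ge43\tau/\eta$. Letting $\tau\downarrow\tau^*$ proves the upper bound.

(ii) *Decomposition of the signal covariance.* Let $0<s<\tau^*$. Apply Lemma A2 to all symmetric matrices and the norm (4), and let $\Pi$ be the resulting operator.

The range $\mathbb H_*$ of $G^*$ is a finite-dimensional subspace of $\ker D$. On it $F=G$, and $G$ vanishes on its orthogonal complement. By the duality of the matrix norms, the four terms of (4) are the support functions of the following compact convex sets of symmetric matrices:

- the matrices $B$ with zero diagonal blocks and $\|B\|_2\le1$;
- the block diagonal matrices $\Delta$ with $\|\Delta\|_\infty\le1$;
- the matrices $(G\Theta+\Theta^*G^*)/2$, where $\Theta:\mathbb R^N\to\mathbb H_*$ and $\|\Theta\|_1\le1$;
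- the matrices $G\Omega G^*$, where $\Omega$ is self-adjoint on $\mathbb H_*$ and $\|\Omega\|_1\le1$.

Thus $[\![\cdot]\!]$ is the support function of the sum of these sets. Since $\operatorname{tr}(MF\Pi F^*)\le[\![M]\!]$ for every symmetric $M$, the matrix $F\Pi F^*$ belongs to that sum:

$$F\Pi F^*=B+\Delta+\tfrac12(G\Theta+\Theta^*G^*)+G\Omega G^*. \tag{A2}$$

(iii) *Two close mixtures.* Let $\Omega_+$ and $\Omega_-$ be the positive and negative parts of $\Omega$. Write the polar decomposition $\Theta=\Xi U$, where $\Xi=(\Theta\Theta^*)^{1/2}$, $\operatorname{tr}\Xi\le1$ and $\|U\|_\infty\le1$. Put $\kappa=(1-\eta)^2/16$. With $\mu$ and $\varepsilon$ independent, consider

$$\begin{aligned}
\text{null:}&\quad\mu\sim N\big(0,\kappa(\Xi+\Omega_+)\big),&\varepsilon&\sim N(0,\tfrac12I),\\
\text{alternative:}&\quad\mu\sim N\big(0,\kappa(\Xi+\Omega_-+\Pi)\big),&\varepsilon&\sim N(0,\tfrac12I-\kappa\Delta).
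\end{aligned}$$

Both error laws satisfy (C2), and the null prior is supported on $\ker D$. In both cases $Z$ is a centered Gaussian vector. By (A2), its covariances $\Sigma_0$ and $\Sigma_1$ satisfy

$$\Sigma_1-\Sigma_0=\kappa B+\tfrac\kappa2(G\Theta+\Theta^*G^*).$$

Since $\Sigma_0\succeq I/2$ and $\Sigma_0\succeq\kappa G\Xi G^*$,

$$\|\Sigma_0^{-1/2}G\Theta\Sigma_0^{-1/2}\|_2\le\|\Sigma_0^{-1/2}G\Xi^{1/2}\|_\infty\,\|\Xi^{1/2}\|_2\,\|U\Sigma_0^{-1/2}\|_\infty\le\sqrt{2/\kappa}.$$

Thus Lemma A1(ii) applies with $\delta\le2\kappa+\sqrt{2\kappa}\le2\sqrt\kappa\le1/2$. The two laws of $Z$ are within $\sqrt\kappa$ in total variation.

The priors violate (C1) with probabilities at most $2\kappa$ and $3\kappa$, respectively. Under the alternative prior, the covariance of $D\mu$ has trace $\kappa s$, so $P(\|D\mu\|^2\le\kappa^2s)\le\sqrt{e\kappa}$. For $\rho^2=\kappa^2s$, the two worst-case errors of any test therefore add up to at least

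$$1-\sqrt\kappa-5\kappa-\sqrt{e\kappa}>1-4\sqrt\kappa=\eta .$$

Hence $\rho_\eta^2\ge\kappa^2s$. Let $s\uparrow\tau^*$. □

**Proof of Theorem 3.** The model lies between the two models with $V_i=c_0^{-1}I$ and $V_i=c_0I$. Multiplying all $V_i$ by a constant changes $R^*$ and $\tau^*$ by bounded factors. By Theorems 1 and 2, it is therefore enough to evaluate $R^*$ and $\tau^*$ when $V_i=I$. Write $h=1/J$ and $v_c=v_c(J)$. The index $s=1$ refers to estimation and $s=2$ to testing.

(i) *Lower bounds.* Take $J=J_s$. In each cell choose a polynomial $p_c$ that attains the supremum defining $v_c$, normalized by $\int_{I_c}p_c^2=1$. With two groups, use the group with the larger value and set the other component to zero.

Fix a nonzero infinitely differentiable $\chi:(0,1)\to[0,1]$ with compact support. Let $g_c$ be the product of $p_c$ and the copy of $\chi$ rescaled to $I_c$. The product of $\chi$ and a nonzero polynomial is never a polynomial. Rescaling and equivalence of norms in finite dimension therefore give

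$$\|Dg_c\|^2\gtrsim1,\qquad\|g_c\|_{\mathbb H}^2\lesssim h^{-2r}.$$

Also, $|Fg_c|^2\le2/v_c$, and the vectors $Fg_c$ have disjoint supports.

Let $\Pi=\sum_c\pi_c\,g_c\otimes g_c$ with $\pi_c=h^{2r}v_c^s/\sum_lv_l^s$. If some $v_c$ is infinite, put the whole weight $h^{2r}$ on that cell instead. Then $\operatorname{tr}(D\Pi D^*)\gtrsim h^{2r}$ and $\operatorname{tr}\Pi\lesssim1$. By the definition of $J_s$, we have $\|F\Pi F^*\|_\infty\le2$ for $s=1$ and $\|F\Pi F^*\|_2\le2$ for $s=2$.

Applying (2) to each $g_c$ and summing with weights $\pi_c$ gives

$$\operatorname{tr}(D\Pi D^*)\le\lambda\operatorname{tr}\Pi+\operatorname{tr}(MF\Pi F^*).$$

It follows that $R^*\gtrsim J_1^{-2r}$ and $\tau^*\gtrsim J_2^{-2r}$.

(ii) *A bias bound for arbitrary times.* If $J_s=1$, the feasible pair $(\|D\|_\infty^2,0)$ gives the upper bound. Otherwise take $J=J_s-1$, so that $(\sum_cv_c^s)^{1/s}<h^{2r}$.

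Let $W_0z$ be the least squares fit to $z\in\mathbb R^N$ by polynomials of degree less than $r$, separately in each cell and group. By Cramer's rule and the Cauchy–Binet formula, each fitted polynomial is a convex combination of interpolating polynomials through $r$ distinct observation times. This identity goes back to Jacobi.

If $p$ interpolates $g$ at $r$ distinct points of $I_c$, then by Rolle's theorem $(g-p)^{(k)}$ has a zero in $I_c$ for every $k<r$. Repeated integration gives $\sup_{I_c}|g-p|\le h^{r-1}\int_{I_c}|g^{(r)}|$. Hence, in each group,

$$\sup_{I_c}|W_0Fg-g|^2\le h^{2r-1}\int_{I_c}(g^{(r)})^2. \tag{A3}$$

The map $D$ extends to $L^2$, or to $L^2\oplus L^2$, with norm at most $\sqrt2$. Put $W=DW_0$ and $M_0=W^*W$. Then

$$\|WFg-Dg\|^2\le2h^{2r}\|g\|_{\mathbb H}^2, \tag{A4}$$

so $(4h^{2r},2M_0)$ is feasible.

The matrix $W_0^*W_0$ is block diagonal by cell and group. Each block has rank at most $r$ and norm at most $v_c$. Since $M_0\preceq2W_0^*W_0$, we get $\operatorname{tr}M_0\lesssim\sum_cv_c$ and $\|M_0\|_2^2\lesssim\sum_cv_c^2$. This proves the upper bound for $R^*$.

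(iii) *Removal of the within-subject bias.* Now let $s=2$, so that $\|M_0\|_2\lesssim h^{2r}$. Let $S$ be the hat matrix of the fit. It is an orthogonal projection of rank at most $2rJ$.

For an observation $a$ in $I_c$, the inequality $\sup_{I_c}p^2\lesssim h^{-1}\int_{I_c}p^2$ gives $S_{aa}\lesssim v_c/h$. Thus

$$(M_0)_{aa}\le2v_cS_{aa}\lesssim h^{4r-1},\qquad\sum_{a\text{ in }I_c}(M_0)_{aa}\lesssim h^{2r}.$$

Let $\Lambda$ be the block diagonal part of $M_0$ with respect to subjects. Its blocks are positive semidefinite and have size at most $\bar m$, so $0\preceq\Lambda\preceq\bar m\operatorname{diag}((M_0)_{aa})$. Together with (A3), this gives

$$\|\Lambda\|_\infty\lesssim h^{4r-1},\qquad|\Lambda^{1/2}(I-S)Fg|^2\lesssim h^{4r-1}\|g\|_{\mathbb H}^2. \tag{A5}$$

Set $M=M_0-(I-S)\Lambda(I-S)$. By (A4) and (A5), the pair $(Ch^{2r},2M)$ is feasible for some constant $C$. We bound the terms of $[\![M]\!]$ in turn.

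First, $\|M_{\rm off}\|_2\le\|M\|_2\le2\|M_0\|_2\lesssim h^{2r}$.

Second, $M$ has the same diagonal blocks as $S\Lambda+\Lambda S-S\Lambda S$. Taking diagonal blocks does not increase the trace norm, so

$$\sum_i\|M_{ii}\|_1\le6rJ\|\Lambda\|_\infty\lesssim h^{4r-2}\le h^{2r}.$$

Finally, let $Dg=0$ and $\|g\|_{\mathbb H}\le1$. Then $\|WFg\|\lesssim h^r$ by (A4), and $\|W\|_\infty\lesssim h^r$. With (A5), this gives $|MFg|\lesssim h^{2r}$ and $|(Fg)'MFg|\lesssim h^{2r}$. Hence $\tau^*\lesssim h^{2r}\lesssim J_2^{-2r}$. □

**Calculation for Example 1.** Number the cells from the right, and suppose that $Nh^{1+\gamma}$ exceeds a large constant. Divide cell $c$ into $2r$ equal parts. Each part then contains a number of times of order $N_c=Nh^{1+\gamma}c^\gamma$.

From $r$ alternate parts we can form an order of $N_c$ disjoint $r$-tuples of times, each with spacing at least $h/(2r)$. Every such tuple satisfies $\sum p(t)^2\gtrsim h^{-1}\int_{I_c}p^2$. Thus $v_c\lesssim h/N_c$, and constant polynomials give the reverse bound. Therefore

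$$\Big(\sum_cv_c^s\Big)^{1/s}\asymp N^{-1}J^\gamma\Big(\sum_{c\le J}c^{-s\gamma}\Big)^{1/s}.$$

Equating the right side to $J^{-2r}$ gives Table 1. At the solution, $Nh^{1+\gamma}\gtrsim h^{1-2r}\to\infty$. The initial supposition therefore holds up to any fixed multiple of that $J$ when $N$ is large. □

**Lemma A3.** *In model (9), let $0\le\pi_j\le\gamma_j$ and $\gamma_j>0$ for $j\le J$. Consider Gaussian curves in the span of $\phi_1,\dots,\phi_J$. Under $\mathbb P_0$, they have mean zero and coefficient covariance $\operatorname{diag}(\gamma_j)$. Under $\mathbb P_1$, a common mean is drawn from $N(0,\operatorname{diag}(\pi_j))$, and the coefficient covariance is $\operatorname{diag}(\gamma_j-\pi_j)$. Then the total variation distance between the two laws of the data is at most*

$$2\Big\{\sum_{j\le J}\pi_j^2\sum_{i\ne k}\min(m_i,\gamma_j^{-1})\min(m_k,\gamma_j^{-1})\Big\}^{1/2}.$$

**Proof.** Put $\Gamma=\operatorname{diag}(\gamma_j)$, $\Pi=\operatorname{diag}(\pi_j)$ and $\Phi_i=(\phi_j(t_{il}))_{l,j}$. Let $Q_i=\Phi_i'(\Phi_i\Gamma\Phi_i'+I)^{-1}\Phi_i$. Then

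$$x'Q_ix=\min_y\{y'\Gamma^{-1}y+|\Phi_i(x-y)|^2\}.$$

Choose $y_j=x_j$ if $\gamma_j^{-1}\le m_i$, and $y_j=0$ otherwise. Since $E\Phi_i'\Phi_i=m_iI$, we obtain

$$EQ_i\preceq\operatorname{diag}\big(\min(m_i,\gamma_j^{-1})\big). \tag{A6}$$

Given the times, both laws are centered Gaussian and have the same diagonal covariance blocks. Under $\mathbb P_1$, the other blocks are $\Phi_i\Pi\Phi_k'$. Thus Lemma A1(ii) applies with $\delta^2=\sum_{i\ne k}\operatorname{tr}(Q_i\Pi Q_k\Pi)$. Average over the times, using the independence of the $Q_i$, the bound (A6) and Jensen's inequality. □

**Proof of Theorem 4.** (i) *Upper bounds.* Fix $J$, and define the vector $\xi_i$ by

$$\xi_{ij}=m_i^{-1}\sum_lY_{il}\phi_j(t_{il}),\qquad j\le J.$$

These vectors are independent, and $E\xi_{ij}=\mu_j$. Because $\alpha>1/2$ and $\beta>0$, we have $\sup_tEX_i(t)^2\lesssim1$. Conditioning on $X_i$ then gives

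$$\operatorname{Var}(x'\xi_i)\le\sum_jj^{-2\beta-1}x_j^2+C|x|^2/m_i\le C'\sum_jx_j^2/q_{ij}.$$

Apply the upper bounds of Theorems 1 and 2 to the $\xi_i$, with $V_i=C'\operatorname{diag}(q_{ij}^{-1})$ and $\lambda=J^{-2\alpha}$. For $Z'MZ$ take, respectively,

$$\sum_{j\le J}\Big(a_j^{-1}\sum_iq_{ij}\xi_{ij}\Big)^2\qquad\text{and}\qquad\sum_{j\le J}b_j^{-1}\sum_{i\ne k}q_{ij}q_{kj}\xi_{ij}\xi_{kj}. \tag{A7}$$

In both cases $(Fg)'M(Fg)=\sum_{j\le J}g_j^2$, so the pairs are feasible. The first matrix is positive semidefinite, with trace $C'\sum_{j\le J}a_j^{-1}$. The second has zero diagonal blocks, and $G=0$, so $[\![M]\!]=C'(\sum_{j\le J}b_j^{-1})^{1/2}$. For two groups, apply the same argument to half the differences of the paired vectors $\xi_i$.

(ii) *Lower bound for testing.* Put $s_J^2=\sum_{j\le J}b_j^{-1}$, and let $J$ be the least integer with $s_J\ge J^{-2\alpha}$. The claimed rate is $O(J^{-2\alpha})$, as is seen by evaluating it at $\max(J-1,1)$. For a small constant $\kappa$, take

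$$\gamma_j=j^{-2\beta-1},\qquad\pi_j=\frac{\kappa J^{-2\alpha}}{b_js_J^2}.$$

The $\pi_j$ are nonincreasing and sum to $\kappa J^{-2\alpha}$. Hence $\pi_j\le\kappa J^{-2\alpha}/j\le\gamma_j$, because $\beta\le\alpha$. Also,

$$\sum_jj^{2\alpha}\pi_j\le\kappa,\qquad\sum_j\pi_j^2b_j\le\kappa^2.$$

Both covariances in Lemma A3 satisfy (C4), and the two laws are within $2\kappa$ in total variation. By Markov's inequality and Lemma A1(i), the prior satisfies (C1) and $\|\mu\|^2\ge\kappa^2J^{-2\alpha}$ with probability at least $1-\kappa-\sqrt{e\kappa}$. Choosing $\kappa$ with $3\kappa+\sqrt{e\kappa}<1-\eta$ gives $\rho_\eta^2\gtrsim J^{-2\alpha}$. For two groups, give the second group a fixed law with mean zero.

(iii) *Lower bound for estimation.* Let $J$ be the least integer with $u_J:=\sum_{j\le J}a_j^{-1}\ge J^{-2\alpha}$. Again the claimed rate is $O(J^{-2\alpha})$. Use Gaussian curves with coefficient variances $\gamma_j=j^{-2\beta-1}$ and means

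$$\mu_j=\pm\sqrt{\pi_j},\qquad\pi_j=\frac{J^{-2\alpha}}{4a_ju_J},\qquad j\le J.$$

All these means satisfy (C1). By (A6), changing the $j$th sign gives a Kullback–Leibler divergence of at most $2\pi_ja_j\le1/2$. Assouad's lemma ([17], Theorem 2.12) then gives $R\gtrsim\sum_j\pi_j=J^{-2\alpha}/4$. □

**Proof of Theorem 5.** Write $\omega=\omega_{n,m}$, and put

$$K_0=\lceil n^{1/(2\alpha+1)}\rceil,\qquad K_1=\lceil(nm)^{1/(4\alpha+1)}\rceil\ge K_0.$$

(i) *Lower bound.* For a given $J$, take $\gamma_j=J^{-2\alpha-1}/2$ in Lemma A3. The inner sum there is at most $b=n^2+2n\min(m,2J^{2\alpha+1})$. For a small constant $\kappa$, take

$$\pi_j=\kappa\min\{J^{-2\alpha-1},(Jb)^{-1/2}\}.$$

The two laws are within $2\kappa$ in total variation. Under either law, the covariance contributes at most $1/2$ to $E\|X_i\|_{\mathbb H}^2$. The prior satisfies $\|\mu\|_{\mathbb H}^2\le1/2$ with probability at least $1-2\kappa$. As in the preceding proof,

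$$\rho_\eta^2\gtrsim\min\{J^{-2\alpha},(J/b)^{1/2}\}.$$

For $J=K_0$ we have $b\lesssim n^2$, and for $J=K_1$ we have $b\lesssim nm$. These two choices give the two terms of $\omega$.

(ii) *Upper bound.* Give the densely observed subject the index $0$, and define $\xi_{ij}$ as before. Since $\sup_tEX_i(t)^2\lesssim1$, we have $\operatorname{Cov}(\xi_i)\preceq CI$ for $i\ge1$. Also, $\|\mu\|_{\mathbb H}\le1$, so $\sum_{j>K_1}\mu_j^2\le\omega$. We use one test for $j\le K_0$ and another for $K_0<j\le K_1$.

For the first, apply Theorem 2 to subjects $1,\dots,n$, with $D$ the projection onto the first $K_0$ coordinates. Use $\lambda=0$ and the second form in (A7) with all $q_{ij}=1$. Here $G=0$ and $[\![M]\!]\lesssim\sqrt{K_0}/n\lesssim\omega$. This test has both errors at most $\eta/4$ when $\sum_{j\le K_0}\mu_j^2$ exceeds a large multiple of $\omega$.

For the second, restrict all coefficient vectors to $K_0<j\le K_1$. Let $\nu$ and $w$ be the restricted coefficient vectors of $\mu$ and $X_0$. Put $\bar\xi=n^{-1}\sum_{i\ge1}\xi_i$ and $x=|\nu|^2$, and consider

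$$T_0=\xi_0'\bar\xi=w'\nu+(\xi_0-w)'\nu+\xi_0'(\bar\xi-\nu).$$

We have $E|w|^2\le K_0^{-2\alpha}$, $E(\xi_0\mid X_0)=w$ and $\operatorname{Cov}(\xi_0-w)\preceq CI/m$. The vector $\bar\xi$ is independent of subject $0$, so

$$E(T_0-w'\nu)^2\lesssim\frac xm+\frac{K_0^{-2\alpha}+K_1/m}{n}\lesssim\omega x+\omega^2. \tag{A8}$$

Under $H_0$ we have $\nu=0$. Thus, for a large constant $K$, rejecting when $|T_0|>K\omega$ has level at most $\eta/4$.

If $x>0$, then $w'\nu$ is Gaussian with mean $x$. Either it is constant, or its density on $[-x/2,x/2]$ is at most $2/(x\sqrt{2\pi e})<1/(2x)$. Hence

$$P(|w'\nu|\le ux)\le u\qquad(0<u\le1/2).$$

Take $u=\eta/4$. By (A8), if $x/\omega$ exceeds a large constant, then $|T_0-w'\nu|\le ux/2$ with probability at least $1-\eta/4$, and $ux/2>K\omega$. The second test then rejects with probability at least $1-\eta/2$.

Reject $H_0$ if either test rejects. The type I error is at most $\eta/2$. If $\|\mu\|^2/\omega$ is large enough, one of the two power statements applies, and the type II error is at most $\eta/2$. □

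## References

1. Ramsay, J.O.; Silverman, B.W. *Functional Data Analysis*; Springer: New York, NY, USA, 2005.
2. Horváth, L.; Kokoszka, P. *Inference for Functional Data with Applications*; Springer: New York, NY, USA, 2012.
3. Cai, T.T.; Yuan, M. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Stat.* **2011**, *39*, 2330–2355.
4. Zhang, X.; Wang, J.-L. From sparse to dense functional data and beyond. *Ann. Stat.* **2016**, *44*, 2281–2321.
5. Gupta, N.; Sriperumbudur, B.K. Minimax optimal estimation of mean and covariance functions with spectral regularization. *arXiv* **2026**, arXiv:2603.18311.
6. Patilea, V.; Saidi, M. Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. *arXiv* **2026**, arXiv:2609.19889.
7. Xiong, M.; Yuan, A.; Fang, H.-B.; Wu, C.O.; Tan, M.T. Estimation and hypothesis test for mean curve with functional data by reproducing kernel Hilbert space methods, with applications in biostatistics. *Mathematics* **2022**, *10*, 4549.
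8. Ingster, Y.I.; Suslina, I.A. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*; Springer: New York, NY, USA, 2003.
9. Baraud, Y. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **2002**, *8*, 577–606.
10. Laurent, B.; Loubes, J.-M.; Marteau, C. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* **2012**, *6*, 91–122.
11. Comminges, L.; Dalalyan, A.S. Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. *Electron. J. Stat.* **2013**, *7*, 146–190.
12. Juditsky, A.; Nemirovski, A. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Stat.* **2018**, *46*, 1603–1629.
13. Pathak, R.; Wainwright, M.J.; Xiao, L. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Stat.* **2024**, *52*, 2816–2850.
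14. Juditsky, A.; Nemirovski, A. *Statistical Inference via Convex Optimization*; Princeton University Press: Princeton, NJ, USA, 2020.
15. Chen, S.X.; Qin, Y.-L. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Stat.* **2010**, *38*, 808–835.
16. Antoniadis, A.; Pensky, M.; Sapatinas, T. Nonparametric regression estimation based on spatially inhomogeneous data: Minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* **2014**, *18*, 1–41.
17. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
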